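# An Efficient Approximation Scheme for Selecting and Sequencing Unreliable Jobs on Identical Parallel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ jobs has a success probability, a reward and a selection cost. A subset of the jobs must be chosen and sequenced on $m$ identical machines, each of which stops for good at its first failure. The goal is to maximize expected reward minus cost. Agnetis, Leus, Perneel and Salvadori studied this problem on one machine and proposed the multi-machine version. We give a deterministic $(1-\varepsilon)$-approximation algorithm with running time $2^{\mathrm{poly}(1/\varepsilon)}N^{O(1)}$, where $N$ is the input length and $m$ is part of the input. A fully polynomial scheme exists for each fixed $m$, but not for general $m$ unless P = NP. The best earlier guarantee that we know for general $m$ is 0.8531, and it requires all costs to be zero. Our scheme applies whenever each job earns a non-negative, convex, non-increasing and efficiently computable function of its start time. If these functions also depend on the machine, it runs in time $2^{\mathrm{poly}(m/\varepsilon)}N^{O(1)}$.

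**Keywords: parallel-machine scheduling, job selection, unreliable jobs, approximation schemes, dynamic programming**

## 1 Introduction

When an unattended machine breaks down, the work queued on it is lost, together with the money spent on preparing that work. We study how to choose jobs and spread them over several such machines. There are $m$ identical machines and a set $J=\{1,\dots,n\}$ of jobs. Job $j$ has a success probability $\pi_j\in[0,1]$, a reward $r_j\ge0$ and a cost $c_j\ge 0$, all rational. A *schedule* $\sigma$ consists of $m$ disjoint job sequences, and it need not contain every job. We write $l\prec j$ if $l$ precedes $j$ on the same machine.

The cost of a scheduled job is always paid. Its reward is collected only if the job and all its predecessors succeed. The expected net profit is therefore

$$z(\sigma)=\sum_{j\in\sigma}\Big(\pi_jr_j\prod_{l\prec j}\pi_l-c_j\Big).\tag{1}$$

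For $m=1$, maximizing (1) is the Unreliable Job Selection and Sequencing Problem (UJSSP) of Agnetis et al. (2025), who propose the version with several machines for future research. We call that version *Parallel UJSSP (PUJSSP)*, and we determine its approximability. Throughout, $N$ denotes the input length.

**Theorem 1.**

1. *For every $\varepsilon>0$, a schedule for PUJSSP whose net profit is at least $1-\varepsilon$ times the optimum can be found deterministically in time $2^{\mathrm{poly}(1/\varepsilon)}N^{O(1)}$. The exponent of $N$ depends on neither $m$ nor $\varepsilon$.*
2. *For each fixed $m$, PUJSSP has a fully polynomial-time approximation scheme (FPTAS).*
3. *If $m$ is part of the input, there is no FPTAS unless P = NP, even when all costs are zero.*

Part 1 is an efficient polynomial-time approximation scheme (EPTAS). We prove it for a wider model, the *Start-Time Profit Problem (STPP)*. Here job $j$ has a length $p_j>0$ and starts at time $s_j=\sum_{l\prec j}p_l$. On machine $i$ it earns $f_{ij}(s_j)$, where $f_{ij}:[0,\infty)\to[0,\infty)$ is non-increasing. The *value* of a schedule is the total earned by its jobs. The machines are *identical* if $f_{ij}=f_j$ for all $i$.

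Let $V=\max_{i,j}f_{ij}(0)$, which is a lower bound on the optimum. We may suppose $V>0$ and $n\ge2$. We call an instance *efficiently computable* if, given rationals $s\ge0$ and $\delta>0$, one can find rationals in $[p_j,(1+\delta)p_j]$ and in $[f_{ij}(s)-\delta V,f_{ij}(s)]$ in time polynomial in $N$, $1/\delta$ and the encoding length of $s$.

**Theorem 2.** *Consider efficiently computable instances of STPP in which every $f_{ij}$ is convex. A schedule of value at least $1-\varepsilon$ times the optimum can be found deterministically in time $2^{\mathrm{poly}(m/\varepsilon)}N^{O(1)}$. On identical machines, it can be found in time $2^{\mathrm{poly}(1/\varepsilon)}N^{O(1)}$.*

Theorem 2 also covers failure laws with memory. If machine $i$ survives until time $t$ with probability $\bar F_i(t)$, take $f_{ij}(s)=\max\{0,r_j\bar F_i(s+p_j)-c_j\}$. This function is convex whenever the lifetime has a non-increasing density on $[0,\infty)$. Examples are lifetimes that are uniform on an interval starting at zero, and mixtures of exponentials.

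The costs are the main obstacle. The optimum of (1) can be an exponentially small fraction of the expected reward, so approximating rewards and costs separately gives no guarantee. We first show that deleting a few jobs at random compensates for a small relative delay of all *start* times. No such statement holds for completion times, so jobs that are far longer than their own start times must be handled directly. The central step, Lemma 4, shows that for fixed $m$ and $\varepsilon$ only polylogarithmically many placements of such jobs need be considered at any moment.

Section 2 reviews earlier work. Section 3 reduces PUJSSP to STPP and proves parts 2 and 3 of Theorem 1. Section 4 rounds the data, and Section 5 treats many identical machines by linear programming. Sections 6 and 7 treat few machines and complete the proofs. Section 8 lists some open questions.

## 2 Related work

The problem without costs was introduced by Agnetis et al. (2009), who proved NP-hardness for two machines and analyzed a round-robin rule with ratio $1/2$. On each machine it is optimal to sequence by non-increasing $Z_j=\pi_jr_j/(1-\pi_j)$ (Mitten, 1960). List scheduling in this order has ratio $(2+\sqrt2)/4$ for $m=2$ (Agnetis et al., 2014) and a tight ratio of about 0.8531 for general $m$ (Agnetis and Lidbetter, 2020). Agnetis et al. (2017) consider machine-dependent failures. With costs and one machine, Agnetis et al. (2025) prove NP-hardness and develop exact algorithms. Kapur and Hong (2022) give an FPTAS for the single-machine variant in which the costs enter through a budget, stated as a college application problem. We know of no earlier approximation result for PUJSSP with costs.

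Approximation schemes for total weighted completion time on parallel machines are due to Skutella and Woeginger (2000), Afrati et al. (1999) and Epstein and Levin (2014). Engels et al. (2003) study that objective with rejection penalties. In these papers the error is measured against a total cost, which does not control the error in a net profit. Maximizing arbitrary non-increasing profits on one machine is the generalized incremental knapsack problem, for which Faenza et al. (2020) give a $(1/2-\varepsilon)$-approximation and a quasi-polynomial scheme. Höhn et al. (2014) minimize arbitrary job-dependent costs on one machine of speed $1+\varepsilon$. They postpone each job until a small fraction of its own length has elapsed, which is not possible in our setting (see Example 1).

Several of our tools are borrowed. Geometric rounding of time follows Afrati et al. (1999). Im et al. (2020) showed, for throughput maximization, that rounding a time-indexed linear program loses little when there are many machines. Guessing a pattern of slots and filling it by linear programming comes from Sviridenko and Wiese (2013) and Höhn et al. (2014), with the rounding of Shmoys and Tardos (1993). Sitters (2014) decouples geometrically growing periods by repeating earlier work, and the choice of period boundaries is the shifting technique of Hochbaum and Maass (1985). Keeping a short list of best substitutes is a familiar device in parameterized algorithms.

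## 3 Complexity

### 3.1 Start-time profits

In PUJSSP, jobs with $\pi_jr_j\le c_j$ can be discarded. The remaining jobs with $\pi_j=1$ can be put first on any machine, where they add a non-negative constant to the objective. For the other jobs, let

$$p_j=-\ln\pi_j,\qquad f_j(s)=\max\{0,\ \pi_jr_j\exp(-s)-c_j\}.\tag{2}$$

These functions are convex and non-increasing. The instance is efficiently computable, because $V=\max_j(\pi_jr_j-c_j)$ is a positive rational of polynomial length.

The value of a schedule under (2) is at least its net profit. Conversely, deleting the jobs with $f_j(s_j)=0$ gives a schedule whose net profit is at least that value. The two problems thus have the same optimum, and Theorem 2 implies part 1 of Theorem 1.

**Example 1.** A job with $\pi=1/2$, $r=2$ and $c=1-\delta$ has net profit $\delta$. Multiplying its completion time by $1+\varepsilon$ makes it unprofitable when $\delta$ is small.

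Small margins also link distant time scales. Take intervals $[u_j,v_j)$ with integer endpoints in $[0,D]$ and weights $w_j>0$, and define jobs by

$$1-\pi_j=\delta^{2(D-v_j)+1},\qquad \pi_jr_j=w_j\delta^{-2(D-u_j)},\qquad c_j=\pi_jr_j-w_j.$$

On its own, job $j$ yields $w_j$. A single predecessor $l$ lowers this by $w_j\delta^{2(u_j-v_l)+1}$. As $\delta\to0$, the loss vanishes if $v_l\le u_j$ and is unbounded otherwise. Weighted interval scheduling on $m$ machines is therefore a limiting case of PUJSSP.

Start times, in contrast, can be stretched at little expense.

**Lemma 1.** *Suppose that every $f_{ij}$ is convex, and let $\gamma\ge1$. From any schedule of value $y$ one can delete jobs so that the remaining jobs, with their new start times $s'_j$, satisfy $\sum_j f_{ij}(\gamma s'_j)\ge y/\gamma$. Here $i$ is the machine of job $j$.*

*Proof.* Keep each job independently with probability $1/\gamma$. Given that $j$ is kept, $\gamma s'_j$ has mean $s_j$. By Jensen's inequality, the expected contribution of $j$ is at least $f_{ij}(s_j)/\gamma$. Some outcome attains at least the expected total. ∎

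### 3.2 A fixed number of machines

*Proof of Theorem 1, part 2.* Use (2) and choose rationals $p'_j\in[p_j,(1+\varepsilon)p_j]$. Consider the grid formed by $0$ and the numbers $(1+\varepsilon/n)^l\min_jp'_j$ for integers $l\ge0$.

A dynamic program scans the jobs by non-increasing $Z_j$ and keeps one clock per machine, initially zero. It either skips job $j$ or appends it to a machine. If that machine's clock shows $t$, the program collects $f_j(t)$, evaluated from below with error at most $\varepsilon V/n$. It then moves the clock to the first grid point at or after $t+p'_j$.

The clock reading for job $j$ lies in $[s_j,\gamma s_j]$, where $\gamma=(1+\varepsilon)\exp(\varepsilon)$. For fixed $m$, the number of states is thus polynomial in $N$ and $1/\varepsilon$, and the amount collected never exceeds the true value. Apply Lemma 1 to an optimal schedule that follows the $Z$-order on every machine. It shows that the program collects at least $1/\gamma-\varepsilon$ times the optimum. ∎

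### 3.3 The general case

*Proof of Theorem 1, part 3.* In 3-Partition we are given integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ with sum $mB$, and we ask whether they split into $m$ sets of sum $B$. This problem is strongly NP-complete (Garey and Johnson, 1979), so we take $B$ polynomially bounded.

Let $\theta=1-1/B$, $\pi_j=\theta^{a_j}$, $r_j=(1-\pi_j)/\pi_j$ and $c_j=0$. These numbers have polynomial length. We may assume that every job is scheduled. If the integers on machine $i$ sum to $L_i$, then (1) telescopes to $\sum_i(1-\theta^{L_i})$.

By convexity, $\theta^L\ge\theta^B-(L-B)\theta^B(1-\theta)$ for every integer $L$. For $L<B$, the difference between the two sides is at least $\theta^{B-1}(1-\theta)^2\ge1/(3B^2)$. The optimum is therefore $m(1-\theta^B)<m$ for a yes-instance, and at least $1/(3B^2)$ smaller for a no-instance. An FPTAS with $\varepsilon=1/(3mB^2)$ would distinguish the two cases. ∎

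## 4 Rounding the data

From now on, $\varepsilon=1/k$ for an integer $k\ge20$. We put $\rho=1+\varepsilon$ and $\lambda=1+6\varepsilon$, and we let $M$ be the smallest power of $\rho$ that is at least $2n$. The *grid times* are $0,1,\rho,\rho^2,\dots$, and $\hat s$ denotes the smallest grid time that is at least $s$. The grid times up to $t$ sum to at most $k\rho t$.

Let $H$ be the smallest grid time that is at least $\sum_jp_j$. An instance of STPP is *rounded* if:

- every length is a grid time and is at least $M$;
- $f_{ij}(s)=f_{ij}(\hat s)$ for all $s$, and $f_{ij}(s)=0$ for $s>H$;
- every positive profit lies in $W=\{V\rho^{-l}:l=0,1,\dots\}\cap[\varepsilon V/n,V]$.

Note that $|W|=O(k\log(kn))$. The *relaxed value* of a schedule is $\sum_jf_{ij}(s_j/\lambda)$.

**Lemma 2.** *An instance as in Theorem 2 can be turned, in time polynomial in $N$ and $k$, into a rounded instance with the following properties. Its optimum is at least $1-12\varepsilon$ times the original optimum. The original value of any schedule is at least its relaxed value in the rounded instance. Identical machines remain identical.*

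*Proof.* Mark the original data with a bar, and rescale time so that every $\bar p_j\ge M$. Choose grid times $p_j\in[\lambda\bar p_j,\lambda\rho^2\bar p_j]$.

At each grid time $t\le H$, compute a non-negative lower estimate of $\bar f_{ij}(t)$ with error at most $\varepsilon\bar V/n$. Taking prefix minima makes these estimates non-increasing and preserves the error bound. Let $V$ be the largest estimate, and round all estimates down to $W\cup\{0\}$. This defines a rounded instance with

$$\bar f_{ij}(t)/\rho-2\varepsilon\bar V/n\le f_{ij}(t)\le\bar f_{ij}(t)$$

at all grid times $t\le H$. In particular, $f_{ij}\le\bar f_{ij}$ everywhere.

In any schedule $\bar s_j\le s_j/\lambda$, which proves the claim about relaxed values. Also $\hat s_j\le\lambda\rho^3\bar s_j$. By Lemma 1 with $\gamma=\lambda\rho^3$, the ratio of the new optimum to the old one is at least $1/(\lambda\rho^4)-2\varepsilon\ge1-12\varepsilon$. ∎

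Convexity is not used again. We now fix a rounded instance with optimum $\mathrm{OPT}$ and look for a schedule of large relaxed value.

## 5 An LP formulation for many machines

**Lemma 3.** *If the machines are identical and $m\ge k^3$, a schedule of relaxed value at least $(1-2\varepsilon)\mathrm{OPT}$ can be found in time polynomial in $N$ and $k$.*

*Proof.* Let $\Gamma$ consist of $0$ and the numbers $(1+\varepsilon/n)^l\le H$ for integers $l\ge0$. Consider the following linear program in variables $x_{jt}\ge0$:

$$
\begin{aligned}
\max\ &\sum_{j\in J}\sum_{t\in\Gamma}f_j(t)x_{jt}\\
&\sum_{t\in\Gamma}x_{jt}\le1&&\forall j\in J,\\
&\sum_{(j,t):\,t\le\tau<t+p_j/\lambda}x_{jt}\le m&&\forall\tau\in\Gamma.
\end{aligned}
$$

Take an optimal schedule and shorten each job to $p_j/\lambda\ge1$. Start each job at the first point of $\Gamma$ at which its predecessor has finished. By induction along each machine, job $j$ starts by time $(1+\varepsilon/n)^ns_j/\lambda\le s_j$. The program thus has value at least $\mathrm{OPT}$.

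Given an optimal solution $x$, let each job $j$ independently draw the interval $[t,t+p_j/\lambda)$ with probability $(1-\varepsilon)x_{jt}$, and no interval otherwise. Discard a job if its start lies in at least $m$ other drawn intervals. No point lies in $m+1$ retained intervals, since the last of them to start would have been discarded. The retained intervals therefore fit on $m$ machines. The relaxed value of this schedule is at least the sum of their profits $f_j(t)$.

For fixed $j$ and $t$, the number of other intervals containing $t$ is a sum of independent indicators. Its mean is at most $(1-\varepsilon)m$ and its variance is at most $m$. By Chebyshev's inequality, it reaches $m$ with probability at most $1/(\varepsilon^2m)\le\varepsilon$. The expected retained profit is thus at least $(1-\varepsilon)^2\mathrm{OPT}$.

The distribution of each such sum can be computed exactly by convolution, also after some draws have been fixed. The method of conditional expectations therefore makes the algorithm deterministic. ∎

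## 6 Long jobs

A dynamic program that moves through time must remember the jobs in process. Recording one arbitrary job per machine would put $m$ in the exponent of $n$. The next lemma avoids this. We allow idle time in its statement; removing idle time never lowers the value, so the optimum is unchanged.

**Lemma 4.** *In time polynomial in $N$ and $k$, one can compute for each positive grid time $T\le H$ a set $G(T)$ of at most $(mk\log n)^{O(k)}$ grid times, with the following property. Some schedule, possibly with idle time, has value at least $(1-5\varepsilon)\mathrm{OPT}$, finishes by time $H$, and satisfies*

$$\hat s_j<T\le p_j\quad\Longrightarrow\quad\hat s_j\in G(T)\text{ and }p_j\in G(T)\tag{3}$$

*for all its jobs $j$ and all such $T$.*

The idea is to move each long job back, either to one of a few precomputed anchor points or to the end of the previous long job. The job is then exchanged for one of the shortest jobs that earn as much there. After a few deletions, every long job can be reached from a nearby anchor in fewer than $k$ steps, with few choices at each step.

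### 6.1 Constructing the sets

**Scales.** The *scale* of a grid time $t\ge1$ is $\lfloor\log_Mt\rfloor$, and time $0$ has scale $0$. Each scale contains $O(k\log n)$ grid times. The scale $e_j\ge1$ of job $j$ is the scale of $p_j$. Jobs of scale at most $a$ have total length at most $nM^{a+1}\le M^{a+2}/2$.

**Anchors.** For integers $0\le g\le a$, suppose that machine $i$ becomes available at time $M^{g+1}$ and may use only jobs with scale in $(g,a]$. Let $\Psi_i(g,a)$ be the largest value it can obtain. For $u\in W$, let $n_u$ be the largest number of jobs it can process so that each earns at least $u$.

Earning at least $u$ is a due-date condition. Hence $n_u$ is computed by the algorithm of Moore (1968), which maximizes the number of on-time jobs on one machine in polynomial time. Put $\psi_i(g,a)=\max_{u\in W}un_u$. Splitting a schedule according to the profits of its jobs gives $\psi_i\le\Psi_i\le|W|\psi_i$.

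For each machine $i$ and each $w\in W$, we define an increasing sequence of *$(i,w)$-anchors*. The first is $0$. The anchor after $g$ is the smallest $a>g$ with $\psi_i(g,a)>\varepsilon w/|W|$, if there is one. Thus

$$\Psi_i(g,a)\le\varepsilon w\quad\text{if $g$ is the largest $(i,w)$-anchor not exceeding $a$.}\tag{4}$$

Let $g<g'$ be consecutive $(i,w)$-anchors. A schedule attaining $\Psi_i(g,g')$ runs within $[M^{g+1},M^{g'+2}]$. If we take every second pair of consecutive anchors, these schedules share no job and do not overlap in time. Their total value is at most $\mathrm{OPT}$, and each has value above $\varepsilon w/|W|$. Since $w\le\mathrm{OPT}$, the number of $(i,w)$-anchors is at most

$$1+2k|W|\,\mathrm{OPT}/w\ \le\ 3k|W|\,\mathrm{OPT}/w.\tag{5}$$

**Lists.** Put $U=8k^2m^2|W|^2$ and $K=k^3U+1$. Let $\Lambda(i,w,t,\alpha)$ consist of the $K$ shortest jobs $j$ with $e_j>\alpha$ and $f_{ij}(t)\ge w$. Ties are broken by index, and all such jobs are taken if there are fewer than $K$. Let $Q(\alpha)$ be the set of scales of the jobs in these lists, over all $i$, all $w\in W$ and all grid times $t$ of scale $\alpha$ or $\alpha+1$.

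**The sets.** Let $T$ have scale $x$. The set $A^0_x$ contains, for each pair $(i,w)$, the $K$ largest $(i,w)$-anchors not exceeding $x$, or all of them if there are fewer. For $l=1,\dots,k$, put

$$A^l_x=A^{l-1}_x\cup\bigcup_{\alpha\in A^{l-1}_x}Q(\alpha).$$

Then $G(T)$ consists of the grid times of scale $x$, together with those of scale $\alpha$ or $\alpha+1$ for some $\alpha\in A^k_x$.

Both $|A^0_x|$ and $|Q(\alpha)|$ are at most $(mk\log n)^{O(1)}$, which gives the bound on $|G(T)|$. Only polynomially many scales occur, so the computation takes polynomial time.

### 6.2 Modifying an optimal schedule

*Proof of Lemma 4.* Take an optimal schedule $\sigma^*$ without idle time in which every job $j$ earns a positive profit $w_j\in W$. Let $s^*_j$ be the start time of $j$. Let $a_j$ be the largest scale among its predecessors, with $a_j=0$ if it has none. We call $j$ a *record* if $e_j>a_j$.

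For a record $j$ on machine $i$, let $g_j$ be the largest $(i,w_j)$-anchor not exceeding $a_j$, and put $I_j=(g_j,e_j]$. Let $D_j$ be the set of predecessors of $j$ with scale above $g_j$. If $D_j$ is nonempty, we call its first job $j'$ the *parent* of $j$. The parent is a record, and

$$g_{j'}\le a_{j'}\le g_j<e_{j'}.\tag{6}$$

Define a measure $\mu$ on the scales. It has mass $w$ at each $(i,w)$-anchor, for every pair $(i,w)$, and mass $w_j$ at $e_j$ for every job $j$ of $\sigma^*$. By (5), its total mass is at most $4km|W|^2\mathrm{OPT}$. All these definitions refer to $\sigma^*$ and are not updated when jobs are deleted.

**Step 1.** For every record $j$, delete all jobs of $D_j$ except the parent. These jobs start at time $M^{g_j+1}$ or later and have scales in $(g_j,a_j]$. By (4), they earn at most $\varepsilon w_j$ together. The total loss is at most $\varepsilon\mathrm{OPT}$. Afterwards:

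> **(P)** Every remaining predecessor of a record $j$, other than its parent, has scale at most $g_j$.

This has two consequences. First, if the parent of $j$ remains, it is the last remaining record before $j$, because the scales of records increase along a machine. Second, any scale lies in $I_j$ for at most two remaining records $j$ per machine. If there were three, the last would have two remaining predecessors with scale above its anchor, contrary to (P).

**Step 2.** Delete every remaining record $j$ with $\mu(I_j)>Uw_j$. By the second consequence of (P), the loss is at most $2m\cdot4km|W|^2\mathrm{OPT}/U=\varepsilon\mathrm{OPT}$.

**Step 3.** On each machine, number the remaining records consecutively and delete the residue class modulo $k$ of least total profit. The loss is at most $\varepsilon\mathrm{OPT}$. These deletions split the other records into groups of fewer than $k$ consecutive ones.

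**Step 4.** In each group, delete the records that earn less than $\varepsilon^2$ times the largest profit in the group. The loss is at most $\varepsilon\mathrm{OPT}$.

Consider a record $j$ on machine $i$ that survives all four steps. Following parents for as long as they survive gives a *chain* $j_1,\dots,j_q=j$, in which each job is the parent of the next. By the first consequence of (P), the chain lies within one group. Hence $q<k$, and its profits differ by a factor of at most $k^2$.

By (6), $g_{j_l}\le g_j$, and the intervals $I_{j_l},\dots,I_{j_q}$ cover $(g_{j_l},e_j]$. By Step 2, this last interval has measure at most $k^3Uw_{j_l}$, so it contains at most $K-1$ of the $(i,w_{j_l})$-anchors. It follows that

$$g_{j_1},\dots,g_{j_q}\in A^0_x\quad\text{for every scale }x\in[g_j,e_j].\tag{7}$$

**Step 5.** We now regard each surviving job $j$ as a *position* of weight $w_j$. Its occupant $o(j)$ is initially $j$ itself, and a job may temporarily occupy several positions. Position $j$ has release time $M^{e_j}$ if $j$ is not a record. If $j$ is a record, the release time is $M^{g_j}$ when $g_j\ge1$ and $0$ when $g_j=0$. In all cases the release time is at most $s^*_j$.

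We process the positions machine by machine, from left to right. Position $j$ starts at the earliest time $s_j$ at which it is released and the previous position has finished. Only records will change occupant, and a new occupant will never be longer than the old one. By induction, $s_j\le s^*_j$.

Suppose that $j$ is a record on machine $i$. Put $\alpha_j=\max\{g_j,e_{o(j')}\}$ if it has a surviving parent $j'$, and $\alpha_j=g_j$ otherwise. Then $\alpha_j\le a_j<e_j$, and we claim that

$$\hat s_j\text{ has scale }\alpha_j\text{ or }\alpha_j+1.\tag{8}$$

The lower bound follows from the release time of $j$ or from the length of $o(j')$. For the upper bound, (P) and (6) show that all release times up to position $j$ on this machine are at most $M^{g_j}$. They also show that all earlier occupants on it have scale at most $\alpha_j$. Hence $s_j\le nM^{\alpha_j+1}\le M^{\alpha_j+2}/2$, which proves (8).

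Job $j$ meets the conditions that define the list $\Lambda(i,w_j,\hat s_j,\alpha_j)$. If it is on this list, it keeps its position. Otherwise the list has $K$ jobs, none longer than $j$ and all with scale in $I_j$. In that case, we count the positions $l$ with $w_l>\varepsilon w_j$ whose current occupant has scale in $I_j$. Such a position has $e_l\ge e_{o(l)}>g_j$, and there are two possibilities.

- If $e_l\le e_j$, then $l$ contributes $w_l$ to $\mu(I_j)\le Uw_j$. There are at most $kU$ such positions.
- If $e_l>e_j$, then the occupant of $l$ has already been changed. So $l$ is a record with $g_l<e_{o(l)}\le e_j<e_l$, and thus $e_j\in I_l$. There are at most $2m$ such positions.

Since $kU+2m<K$, some job on the list occupies no position of weight above $\varepsilon w_j$. We make it the occupant of position $j$.

Let $\Phi$ be the sum, over all jobs, of the largest weight of a position that the job occupies (zero if it occupies none). In the exchange above, the term of the old occupant falls by at most $w_j$, and that of the new occupant rises by at least $(1-\varepsilon)w_j$. Before Step 5 we have $\Phi\ge(1-4\varepsilon)\mathrm{OPT}$, so afterwards $\Phi\ge(1-5\varepsilon)\mathrm{OPT}$.

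Finally, keep each job only in its heaviest position and leave its other positions idle. Every occupant earns at least the weight of its position, so the resulting schedule has value at least $\Phi$. It also finishes by time $H$.

**Verifying (3).** Suppose that $\hat s_j<T\le p_{o(j)}$, and let $x$ be the scale of $T$. If $j$ is not a record, then $o(j)=j$ and $s_j\ge M^{e_j}$. Both $\hat s_j$ and $p_j$ then have scale $x$, so they lie in $G(T)$.

If $j$ is a record, then $g_j\le x\le e_j$ by (8), so (7) applies to its chain. We have $\alpha_{j_1}=g_{j_1}$ and $\alpha_{j_{l+1}}\in\{g_{j_{l+1}},e_{o(j_l)}\}$. By (8) and the choice of occupants, $e_{o(j_l)}\in Q(\alpha_{j_l})$. Induction on $l$ gives $\alpha_{j_l}\in A^{l-1}_x$ and $e_{o(j_l)}\in A^l_x$. Taking $l=q$ and using (8) once more, we find that $\hat s_j$ and $p_{o(j)}$ lie in $G(T)$. ∎

## 7 Dynamic programming

We cut time into blocks and let each block choose its jobs independently of the others. A job may then be chosen in several blocks. Each block is credited only with the gain from running the job now rather than at the first later opportunity. This prevents double counting.

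### 7.1 Layouts and credits

**Blocks.** Let $\beta$ be the smallest power of $\rho$ that is at least $2mk^2$. For an *offset* $\omega\in\{1,\dots,k\}$, put $T_0=0$ and $T_b=\beta^{\omega+(b-1)k}$ for $b\ge1$. Block $b$ is the interval $[T_b,T_{b+1})$. We use the blocks $0,\dots,\bar b$, where block $\bar b$ contains $H$, and we put $G(T_{\bar b+1})=\emptyset$.

**Containers.** A container has a *label* $t$, which is a grid time, and a *capacity* $\ell$. There are two kinds.

- In a *slot*, $\ell$ is a grid time greater than $\varepsilon^2t$. A slot can hold one job, whose length must equal $\ell$. It *crosses* $T$ if $t<T\le\ell$.
- In a *bin*, $t>0$ and $\ell$ is a positive integer multiple of $\varepsilon^2t$. A bin can hold jobs of length at most $\varepsilon^2t$ each, with total length at most $\ell$.

**Patterns.** A *pattern* for block $b$ is a possibly empty list of containers, with non-decreasing labels and at most one bin per label, that satisfies the following conditions.

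- **(C1)** All labels lie in block $b$, except that the first container may be an *incoming* slot, one that crosses $T_b$. Only the last container may be an *outgoing* slot, one that crosses $T_{b+1}$. A slot may be both. The label and capacity of an incoming slot lie in $G(T_b)$, and those of an outgoing slot lie in $G(T_{b+1})$.
- **(C2)** Every label after an incoming slot is at least the capacity of that slot.
- **(C3)** For each container with label $t$ in block $b$, the capacities before it in the list, plus its own if it is a bin, sum to at most $(1+3\varepsilon)t$.
- **(C4)** The containers other than the outgoing slot have total capacity at most $\varepsilon T_{b+1}/2$.

We say that the containers in (C4) *belong* to block $b$. A *layout* specifies a pattern for every machine and block. On each machine, the outgoing slot of a block must be the incoming slot of the next block, unless both are absent. We treat these two as the same container, so each container belongs to exactly one block.

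**Credits.** Fix a layout. For $1\le b\le\bar b+1$, let $h_{ib}$ be the capacity of the slot on machine $i$ that crosses $T_b$, or $T_b$ if there is no such slot. Roughly, this is the first time from $T_b$ on at which machine $i$ is free. If $h_{ib}\ge T_{b+1}$, the same slot crosses $T_{b+1}$, and $h_{i,b+1}=h_{ib}$. Otherwise $h_{i,b+1}>h_{ib}$. Hence

$$\varphi_{jb}=\max_if_{ij}(h_{ib})$$

is non-increasing in $b$. Moreover $\varphi_{j,\bar b+1}=0$, because $T_{\bar b+1}>H$.

A *filling* places copies of jobs in containers that can hold them. Each job may have at most one copy among the containers that belong to any one block. A copy of $j$ in a container on machine $i$ that has label $t$ and belongs to block $b$ receives the *credit*

$$f_{ij}(t)-\varphi_{j,b+1}.\tag{9}$$

**Lemma 5.** *For some offset, there is a layout with a filling of total credit at least $(1-7\varepsilon)\mathrm{OPT}$.*

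*Proof.* Start from the schedule of Lemma 4. Delete each job for which $\hat s_j$ or $p_j$ lies in $\bigcup_{b\ge1}[T_b/\beta,T_b)$, and leave the other start times unchanged. These unions are disjoint for different offsets, so for some offset the loss is at most $2\varepsilon\mathrm{OPT}$.

Give job $j$ the label $\hat s_j$. If $p_j>\varepsilon^2\hat s_j$, put it in a slot of its own, and otherwise call it *small*. A job that follows a slot of capacity $\ell$ on the same machine has label at least $\ell$. Thus at most one slot per machine crosses each $T_b$, and the slots determine the numbers $h_{ib}$.

On machine $i$, create a bin for each label of a small job, and put the small jobs with that label in it. Also create a bin with label $h_{ib}$ whenever $1\le b\le\bar b$ and $h_{ib}<T_{b+1}$, unless it already exists. A bin with label $t$ gets the smallest admissible capacity that leaves at least $\varepsilon^2t$ unused. It then leaves at most $2\varepsilon^2t$ unused. Order the containers by label. Within a label, put the bin first and then the slots in their original order. The pattern for block $b$ consists of the slot that crosses $T_b$, if any, and the containers with labels in that block.

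Consider a slot with label $t$ and capacity $\ell$ that crosses a block boundary on machine $i$. No $h_{ib}$ lies strictly between $t$ and $\ell$. Indeed, $h_{ib}\le t$ if $T_b\le t$, $h_{ib}=\ell$ if $t<T_b\le\ell$, and $h_{ib}>\ell$ if $T_b>\ell$. All containers after this slot therefore have labels at least $\ell$. Together with (3), this proves (C1) and (C2).

For (C3), first consider a bin that holds no job. Its label is $t=h_{ib}$ and its capacity is $\varepsilon^2t$. Only an incoming slot of capacity $t$ can precede it in the pattern, so (C3) holds. For any other container with label $t$, the jobs in the slots counted in (C3) finish by time $t$. The jobs in the counted bins finish by time $(1+\varepsilon^2)t$. Including unused capacity, the sum in (C3) is at most $(1+\varepsilon^2)t+2\varepsilon\rho t\le(1+3\varepsilon)t$.

A job in a container that belongs to block $b$ or an earlier block has label and length below $T_{b+1}$. After the deletions, both are below $T_{b+1}/\beta$. Hence

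$$\text{every such job finishes by time }2T_{b+1}/\beta.\tag{10}$$

The bins of block $b$ also have labels at most $T_{b+1}/\beta$, so their unused capacity on one machine is at most $T_{b+1}/\beta$. The sum in (C4) is thus at most $3T_{b+1}/\beta\le\varepsilon T_{b+1}/2$.

It remains to add further copies. Let job $j$ lie in a container that belongs to block $b_0$. For each block $b>b_0$ with $\varphi_{jb}>\varphi_{j,b+1}$, choose a machine $i$ that attains $\varphi_{jb}$. Then $h_{i,b+1}\ne h_{ib}$, so $h_{ib}<T_{b+1}$, and machine $i$ has a bin with label $h_{ib}$. Put a copy of $j$ in this bin. By (10), all copies added to block $b$ have total length at most $2mT_b/\beta\le\varepsilon^2T_b$. They therefore fit, both individually and together.

This copy receives the credit $\varphi_{jb}-\varphi_{j,b+1}$. The credits of all copies of $j$, including the original, thus telescope to its profit in the schedule. ∎

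**Lemma 6.** *Consider a layout and a filling in which each bin with label $t$ may exceed its capacity by up to $\varepsilon^2t$. Keep only the copy of each job that belongs to the earliest block, and process the containers in order without idle time. The relaxed value of this schedule is at least the total credit of the filling.*

*Proof.* Consider a job $j$ whose retained copy is on machine $i$, in a container with label $t\in[T_b,T_{b+1})$. Three terms contribute to its start time.

- By (C4), the containers that belong to earlier blocks have total capacity at most $\varepsilon T_b\le\varepsilon t$.
- By (C3), the capacities in the pattern of block $b$ contribute at most $(1+3\varepsilon)t$.
- The excesses of the bins with labels up to $t$ sum to at most $\varepsilon\rho t\le2\varepsilon t$.

Thus $s_j\le\lambda t$, and $j$ contributes at least $f_{ij}(t)$ to the relaxed value.

Let the retained copy belong to block $b_0$. Then $p_j<T_{b_0+1}$, so $j$ cannot occupy an incoming slot of any block $b'>b_0$. By (C1) and (C2), a copy of $j$ that belongs to block $b'$ on machine $i'$ has label at least $h_{i'b'}$. Its credit is therefore at most $\varphi_{jb'}-\varphi_{j,b'+1}$. These differences are non-negative, and over all $b'>b_0$ they sum to $\varphi_{j,b_0+1}$. By (9), all copies of $j$ together receive at most $f_{ij}(t)$. ∎

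### 7.2 Computing a good layout

**Lemma 7.** *A schedule of relaxed value at least $(1-7\varepsilon)\mathrm{OPT}$ can be found in time $2^{\mathrm{poly}(mk)}N^{O(1)}$.*

*Proof.* **Filling one block.** The $m$ patterns of block $b$ determine the containers that belong to it. Through their outgoing slots, they also determine $\varphi_{j,b+1}$, and hence all credits (9) in this block. Introduce a variable $x_{j\kappa}\ge0$ whenever a container $\kappa$ that belongs to the block can hold job $j$. Maximize the total credit subject to

$$\sum_\kappa x_{j\kappa}\le1\ \text{ for each job},\qquad\sum_jx_{j\kappa}\le1\ \text{ for each slot},\qquad\sum_jp_jx_{j\kappa}\le\ell_\kappa\ \text{ for each bin}.$$

The value of this linear program bounds the credit that any filling obtains in the block.

We round an optimal solution as in Shmoys and Tardos (1993). In each container, list the fractional jobs by non-increasing length and cut the list into portions of mass one, the last possibly smaller. This gives a fractional matching between jobs and portions. A maximum-weight matching on its support has at least the same credit. A slot has at most one portion, so it receives at most one job. In a bin, the job matched to any portion but the first is no longer than the average length in the preceding portion. A bin with label $t$ therefore exceeds its capacity by at most $\varepsilon^2t$, as Lemma 6 allows.

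**Linking the blocks.** Build a layered graph. A node in layer $b$ specifies, for each machine, the slot that crosses $T_b$ or its absence. Each $m$-tuple of patterns for block $b$ gives an arc from its incoming slots to its outgoing slots. The weight of the arc is the value of the linear program above. Layouts correspond to paths from layer $0$ to layer $\bar b+1$.

We compute a heaviest path for each offset, take the best one, and round the solution of each of its blocks. By Lemmas 5 and 6, this yields the required schedule.

**Running time.** A block contains $\mathrm{poly}(mk)$ labels. By (C3), a pattern has at most $2k^2$ slots per label, and each bin has at most $2k^2$ possible capacities. A slot with label $t$ that is neither incoming nor outgoing has its capacity in $(\varepsilon^2t,T_{b+1})$, which leaves $\mathrm{poly}(mk)$ choices. By Lemma 4, there are $(mk\log n)^{O(k)}$ choices for the incoming and outgoing slots. Each layer thus has at most

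$$2^{\mathrm{poly}(mk)}(\log n)^{O(mk)}$$

arcs. For every $y\ge0$ we have $(\log n)^y\le2^{y^2+(\log\log n)^2}=2^{y^2}\cdot O(n)$, with logarithms to base two. The number of layers and the work per arc are polynomial in $N$ and $k$, which gives the stated bound. ∎

*Proof of Theorem 2.* Round the instance by Lemma 2. If the machines are identical and $m\ge k^3$, apply Lemma 3. Otherwise apply Lemma 7. In the original instance, the resulting schedule has value at least $(1-7\varepsilon)(1-12\varepsilon)\ge1-19\varepsilon$ times the optimum.

The running time is $2^{\mathrm{poly}(mk)}N^{O(1)}$. On identical machines, Lemma 7 is used only when $m<k^3$, so the time is $2^{\mathrm{poly}(k)}N^{O(1)}$. It remains to choose $k\ge20$ so that $19/k$ is at most the desired error. ∎

By Section 3.1, this also completes the proof of Theorem 1.

## 8 Conclusions

We have shown that selecting and sequencing unreliable jobs on identical parallel machines admits an EPTAS, with no restriction on probabilities, rewards or costs. An FPTAS exists for each fixed number of machines, and none exists in general unless P = NP. The EPTAS does not use the $Z$-order, which is why it extends to efficiently computable convex profits and to failure laws with memory.

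Several questions remain open. The dependence on $\varepsilon$ is too large for practical use, and we have not tried to optimize it. When machines have different failure rates, our running time is exponential in a polynomial of $m$, and we do not know whether a scheme polynomial in $m$ exists. Lemma 1 needs convexity, so lifetimes whose density increases somewhere are not covered. Finally, it would be interesting to allow a job to be replicated on several machines, with a cost paid for each copy.
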